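# When a Stackelberg Commitment Survives Misperception: An Exact Criterion for Generic Security Games with Multiple Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-leader-multiple-followers security games in which rational attackers see the defender's mixed commitment with a small error. For generic payoffs and any numbers of targets and attackers, we determine when a strong Stackelberg equilibrium is a limit of equilibria under every vanishing error that is smooth near the commitment. This happens if and only if it is a hyper Nash equilibrium (HNE), or the indifferent attackers can hold the defender strictly below the Stackelberg value by breaking their ties. Given the equilibrium, one linear program checks the second condition. The criterion always holds with one attacker and fails on an open set of games with two. Hence the classical robustness theorem for finitely many commitments does not extend to mixed commitments. With two targets, the same criterion is exact for smooth bounded additive errors with arbitrarily rare outliers. In an explicit family of games, these outliers remove an arbitrarily large fraction of the defender's payoff in every equilibrium. Finally, when the attackers can jointly buy an exact observation, the Stackelberg value of a generic game can be approached if and only if the Stackelberg equilibrium is a HNE.

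## I. Introduction

A Stackelberg security game assumes that attackers learn the defender's coverage probabilities before acting. In practice they only estimate them. An attacker who understands the game also has an anticipation of what the defender will do, and weighs the estimate against it. If the anticipation prevails, the defender may deviate without provoking any reaction, and the commitment is no longer credible.

Cheng, Chen and Hong [1] raised the question of *cognitive stability* for single-leader-multiple-followers (SLMF) games with misinformation: when can every player keep trusting its own view of the game? They proposed to test whether the misperception strong Stackelberg equilibrium (MSSE) is also a hyper Nash equilibrium (HNE). Their model has no mechanism by which followers revise a view. It therefore leaves open whether HNE is the right test when followers actually receive evidence and react to it.

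We add this mechanism. Followers receive noisy signals of the coverage and form Bayesian beliefs, and the leader may secretly randomize over coverage vectors. We ask which MSSEs remain equilibrium outcomes, in the limit, as the noise vanishes.

**Related Works:** Korzhyk et al. [2] showed, under a mild condition on schedules, that the defender's Stackelberg strategy against one attacker is also a Nash strategy. Coincidence conditions for games with more players appear in [1], [3]. These works compare perfect observation with no observation.

Bagwell [4] noticed that a follower who expects a definite commitment learns nothing from a signal with full support. Van Damme and Hurkens [5] gave the standard resolution: in a generic game with finitely many commitments, mixed equilibria converge to the Stackelberg outcome as the noise vanishes. Güth, Kirchsteiger and Ritzberger [6] treated many players. These theorems do not cover commitment to mixed strategies [7], [8], because the commitments then form a continuum and the best one typically leaves some follower indifferent. Bhaskar [9] found a different failure of approximation, caused by a price-setting supplier.

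Work on limited surveillance gives the attacker an exogenous prior [10] or a plug-in estimate [11], so the attacker draws no inference from the defender's equilibrium strategy. Under costly observation, commitment can keep its value in finite games [12] and loses it in many standard continuous games [13]. Kovařík et al. [14] studied costly observation of mixed commitments and showed that it is useless in the basic trust game. Section V-C uses essentially their model.

Some of our tools are familiar. An indifferent player provides incentives in [5] and in belief-free equilibria [15]. Robustness against all small perturbations is the viewpoint of [16]. We also use Huber's outlier model [17] and a sign-change argument in the style of total positivity [18].

**Contributions:** All results assume a regularity condition that holds for almost all games.

- We give a necessary and sufficient condition for an MSSE to survive every vanishing misperception that is smooth near it (Theorem 1). The main work is necessity, where every randomization of the leader must be excluded. The theorem also applies to arbitrary regular bimatrix games.
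- We identify gross errors as the cause of failure. A unique MSSE survives uniformly small errors (Theorem 2). With two targets, arbitrarily rare outliers make our condition necessary (Theorem 3), and the loss can be almost the entire payoff (Example 1).
- We show that the HNE test of [1] is exact for a different friction, a shared observation with a positive price (Theorem 4).

Section II gives the model and Section III two preliminary lemmas. Section IV states the criterion, Section V treats specific frictions, and Section VI concludes. The theorems are proved in the appendices.

## II. Security Game and Misperception

### A. SLMF Stackelberg Security Game

There are targets $t_1,\dots,t_K$ and followers $1,\dots,n$. We normalize the leader's resource to one, so that its coverage lies in
$$\Omega=\{x\in\mathbb R^K: x\ge 0,\ \textstyle\sum_k x^k=1\}.$$
Let $\mathbb H=\{d\in\mathbb R^K:\sum_k d^k=0\}$. Follower $i$ divides a resource $R_i>0$ according to a probability vector $y_i$. The leader receives
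$$U_l(x,y)=\sum_{i,k}y_i^k a_{ik}(x),\qquad a_{ik}(x)=R_i\big(x^kU_l^c(t_k)+(1-x^k)U_l^u(t_k)\big).$$
As in [1], followers may hold a wrong payoff parameter $\theta'$, which the leader knows. We fix $\theta'$. Follower $i$ maximizes $\sum_k y_i^kg_{ik}(x)$, where
$$g_{ik}(x)=x^kU_i^c(\theta',t_k)+(1-x^k)U_i^u(\theta',t_k).$$
Put $\Gamma_i(x)=\operatorname{argmax}_k g_{ik}(x)$. Let $\mathbf{BR}(x)$ be the set of profiles in which each $y_i$ is supported on $\Gamma_i(x)$. Define
$$S(x)=\max_{y\in\mathbf{BR}(x)}U_l(x,y),\qquad V=\max_{x\in\Omega}S(x).$$
The function $S$ is upper semicontinuous.

**Definition 1.** A profile $(x^*,y^*)$ with $y^*\in\mathbf{BR}(x^*)$ is an *MSSE* if $U_l(x^*,y^*)=V$. It is a *HNE* if $x^*$ maximizes $U_l(\cdot,y^*)$ on $\Omega$.

Fix an MSSE $(x^*,y^*)$ and write $\ell(x)=U_l(x,y^*)$. When $y^*$ is pure, let $k_i$ be the target of follower $i$. The sets of *ties* and of uncovered targets are
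$$\mathcal T=\{(i,k):k\in\Gamma_i(x^*),\ k\ne k_i\},\qquad Z=\{k:(x^*)^k=0\}.$$
For $e=(i,k)\in\mathcal T$, put $b_e=g_{ik}-g_{ik_i}$.

**Assumption 1.** $U_l^c(t_k)>U_l^u(t_k)$ and $U_i^c(\theta',t_k)<U_i^u(\theta',t_k)$ for all $i,k$.

**Assumption 2 (regularity).** (a) All MSSEs have the same followers' profile $y^*$, which is then pure. (b) The linear parts of $b_e$, $e\in\mathcal T$, and $x^k$, $k\in Z$, are linearly independent on $\mathbb H$.

### B. Misperception of the Coverage

The leader draws $x$ from a Borel probability measure $\mu$ on $\Omega$. Follower $i$ sees a signal $s_i\in\mathbb R^K$ with law $\pi_i(\cdot\mid x)$ and plays a measurable response $y_i(s_i)$. The leader's payoff from $x$ is
$$W(x)=\sum_{i,k}a_{ik}(x)\int y_i^k(s)\,\pi_i(ds\mid x).$$
Correlation among the signals plays no role, so they may be public or private.

**Definition 2.** An *equilibrium* is a pair $(\mu,y(\cdot))$ such that $\mu$ is concentrated on the maximizers of $W$, and $y_i(s_i)$ is almost surely supported on $\Gamma_i(\mathbb E[x\mid s_i])$ for every $i$. Its *value* is $v=\max W$.

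Equilibria exist, since the followers may ignore their signals and play a Nash equilibrium of the simultaneous game. Responses to signals of probability zero are unrestricted, so our negative results also hold for every refinement.

**Definition 3.** A *vanishing misperception* is a sequence $(\pi_i^\tau)_{\tau\ge1}$ with the following properties for each $i$.

- (V1) For every $\varepsilon>0$, $\sup_{x\in\Omega}\pi_i^\tau(\|s-x\|>\varepsilon\mid x)\to0$.
- (V2) On some fixed neighborhood of $x^*$ in $\Omega$, the function $\Pi_i^\tau h(x)=\int h(s)\,\pi_i^\tau(ds\mid x)$ converges to $h$ in $C^2$, for every $h\in C_c^\infty(\mathbb R^K)$.

The MSSE *survives* this misperception if there are equilibria, for all large $\tau$, whose outcomes converge in probability to $(x^*,y^*)$.

**Remark 1.** Definition 3 includes all additive errors that are independent of $x$ and tend to zero in probability. It includes the empirical frequencies of $\tau$ independent deployments, because Bernstein polynomials of smooth functions converge together with their derivatives. Either signal may also be replaced, with vanishing probability, by a reading unrelated to $x$.

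## III. Equilibrium Analysis

**Lemma 1.** For Lebesgue-almost all payoffs and resources, Assumption 2 holds at every MSSE.

*Proof.* For a pure profile $\kappa$ that is a best response somewhere, let $V(\kappa)=\max\{U_l(x,\kappa):\kappa\in\mathbf{BR}(x)\}$. Adding $c$ to both $U_l^c(t_k)$ and $U_l^u(t_k)$ adds $c\sum_{i:\kappa_i=k}R_i$ to $V(\kappa)$. For almost all resources, distinct sets of followers have distinct total resources. Two distinct profiles then have different coefficients for some $k$, so their values agree only on a null set. This gives (a).

For (b), fix one of the finitely many candidates $(y^*,\mathcal T,Z)$. A linear dependence must involve some $b_e$ with $e=(i,k)$, because $Z$ is a proper subset of the targets. Adding a constant to $g_{ik}$ shifts only this $b_e$ and changes no linear part. The dependent functions have a common zero in $\Omega$ for at most one such constant. Fubini's theorem finishes the proof. $\square$

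Assumption 2 has two consequences. First,
$$a_{ik}(x^*)<a_{ik_i}(x^*)\quad\text{for all }(i,k)\in\mathcal T.\tag{1}$$
Second, $x^*$ maximizes $\ell$ subject to $y^*\in\mathbf{BR}(x)$. Linear programming duality gives $\lambda_e,\zeta_k\ge0$ with
$$\ell(x)-V=\sum_{e\in\mathcal T}\lambda_eb_e(x)-\sum_{k\in Z}\zeta_kx^k\quad\text{on }\Omega.\tag{2}$$
If the MSSE is not a HNE, some $\lambda_e$ is positive.

**Lemma 2.** Under (V1), suppose a sequence of equilibria has $\mu\to\mu_\infty$ weakly and $v\to v_\infty$. Then $S(x)\ge v_\infty$ for $\mu_\infty$-almost every $x$.

*Proof.* Pass to a subsequence along which the joint law of $(x,y)$ converges. Follower $i$ could choose a target maximizing $g_{ik}(s_i)$. By (V1), its expected regret relative to knowing $x$ therefore tends to zero. Hence $y\in\mathbf{BR}(x)$ almost surely in the limit. For continuous $h$, the identity $\mathbb E[(U_l(x,y)-v)h(x)]=0$ also passes to the limit. Thus $v_\infty=\mathbb E[U_l(x,y)\mid x]\le S(x)$ almost surely. $\square$

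## IV. Stability Analysis

### A. Stable Condition

Followers who are convinced that the coverage is $x^*$ can react to evidence only by changing how they break ties. Against such reactions the leader can secure
$$w=\max_{x\in\Omega}\ \min_{y\in\mathbf{BR}(x^*)}U_l(x,y)=\max_{x\in\Omega}\sum_{i=1}^n\ \min_{k\in\Gamma_i(x^*)}a_{ik}(x).\tag{3}$$
Given $x^*$, this is a linear program with $K+n$ variables.

**Definition 4.** The MSSE is *enforceable* if it is a HNE or $w<V$.

**Theorem 1.** Under Assumption 2, the MSSE survives every vanishing misperception if and only if it is enforceable.

Moreover, if it is not enforceable and $x^*$ is the only maximizer of $S$, there are a vanishing misperception and $\gamma>0$ such that, for all large $\tau$, every equilibrium has value at most $V-\gamma$.

The proof is in Appendices A and B. When $w<V$, the indifferent followers run a statistical test that makes $x^*$ exactly optimal. Otherwise some distant deviation cannot be deterred by ties, so the leader must occasionally play it for the followers to take it seriously. With finitely many commitments, such randomization is what rescues the Stackelberg outcome [5]. Here it also destroys the followers' exact indifference near $x^*$. We construct signals for which the resulting Bayesian tests cannot deter small deviations.

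**Remark 2.** Theorems 1, 2 and 4 use only that $a_{ik}$ and $g_{ik}$ are affine. They hold for any finite game in which followers do not interact and the leader's payoff is additive over them, including every regular bimatrix game. The sufficiency in Theorem 1 does not need Assumption 2. It therefore also applies to the deception equilibrium of [1], with $\theta'$ equal to the leader's chosen deception.

### B. Typical Cases

#### 1) One follower

**Corollary 1.** Under Assumptions 1 and 2, if $n=1$, the MSSE survives every vanishing misperception.

*Proof.* Every covered target belongs to $\Gamma_1(x^*)$. Otherwise the leader could move a little coverage from that target to those in $\Gamma_1(x^*)$, in proportions that keep them tied, and earn more than $V$.

Let $\hat y$ attack the covered targets with weights proportional to $1/(U_l^c(t_k)-U_l^u(t_k))$. Then $\hat y\in\mathbf{BR}(x^*)$, and $x^*$ maximizes $U_l(\cdot,\hat y)$. Hence $w\le U_l(x^*,\hat y)\le V$. If $w=V$, then $(x^*,\hat y)$ is an MSSE, so $\hat y=y^*$ and the MSSE is a HNE. $\square$

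If two or more targets are covered, the profile $(x^*,y^*)$ in Corollary 1 is not a HNE, although $x^*$ is a Nash strategy as in [2]. Thus enforceability is strictly weaker than the HNE test.

#### 2) Many small followers

**Corollary 2.** Under Assumptions 1 and 2, if the MSSE survives every vanishing misperception, then
$$\max_{x\in\Omega}U_l(x,y^*)-V\le (K-1)\,\big(\max_kU_l^c(t_k)-\min_kU_l^u(t_k)\big)\max_iR_i .$$

*Proof.* For a HNE the left side is zero. Otherwise $w<V$. At most $K-1$ followers have a tie, by Assumption 2(b). Changing their targets changes $U_l$ by at most the right side, so $\max\ell-w$ is at most the right side. $\square$

With a fixed number of targets and bounded payoffs, the HNE test is therefore approximately necessary when every attacker is small.

## V. Robustness Analysis

The misperception in Appendix B is tailored to the game. We now consider three frictions that are not.

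### A. Bounded Errors

**Theorem 2.** Under Assumption 2, suppose $x^*$ is the only maximizer of $S$. Then the MSSE survives every vanishing misperception for which $\|s_i-x\|\le\sigma_\tau$ always holds, with $\sigma_\tau\to0$.

The proof is in Appendix C.

### B. Rare Outliers

Let $K=2$ and write $p=x^1$. Fix a density $\varphi\in C^1(\mathbb R)$ that is positive on $(-1,1)$ and zero elsewhere, and let $\xi$ have density $\varphi$. Each follower's reading of $p$ is
$$s=\begin{cases}p+\sigma\xi&\text{with probability }1-\eta,\\ \text{uniform on }[-1,2]&\text{with probability }\eta.\end{cases}\tag{4}$$

**Theorem 3.** Let $K=2$ and let Assumptions 1 and 2 hold. Let $\sigma,\eta>0$ tend to zero at arbitrary rates. The MSSE survives (4) if and only if it is enforceable. If it is not, there is $v_0<V$, depending only on the game, such that every sequence of equilibria has $\limsup v\le v_0$.

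The proof is in Appendix D. By Theorem 2, the same MSSE survives when $\eta=0$.

**Example 1.** Let $M\ge5$, $n=K=2$, $R_1=M-1$ and $R_2=1$. Take
$$U_l^c(t_1)=1,\qquad U_l^c(t_2)=M^{-2},\qquad U_l^u(t_1)=U_l^u(t_2)=0.$$
Let $g_{i1}=p_i-p$ and $g_{i2}=p-p_i$, where $p_1=1/(2M)$ and $p_2=1/M$. Then $S(p)=Mp$ on $[0,p_1]$, and $S(p)<2/M$ elsewhere. Hence $V=1/2$, while $w=1$. Assumptions 1 and 2 and the inequality $w>V$ persist under small perturbations of the game.

Appendix D shows that every sequence of equilibria under (4) satisfies
$$\limsup v\le 2/M .$$
Outliers of arbitrarily small probability thus leave the leader at most a fraction $4/M$ of the Stackelberg value.

### C. Costly Verification

Suppose instead that the followers receive no free signal. They may jointly pay $\varepsilon>0$ for a report that reveals $x$ to all of them, and they decide so as to maximize their total perceived utility net of this price.

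An equilibrium now consists of $\mu$, an optimal purchase probability $q$, a measurable informed response $\hat y(x)\in\mathbf{BR}(x)$ for every $x$, and an uninformed response $y\in\mathbf{BR}(\mathbb E_\mu x)$. The measure $\mu$ must be concentrated on the maximizers of
$$W(x)=qU_l(x,\hat y(x))+(1-q)U_l(x,y).$$

**Theorem 4.** Let Assumption 2 hold. If the MSSE is a HNE, it is an equilibrium outcome for every $\varepsilon>0$. Otherwise there is $\gamma>0$ such that, for every $\varepsilon>0$, every equilibrium has value at most $V-\gamma$.

The proof is in Appendix E. The gap does not shrink with the price.

## VI. Conclusions

For regular SLMF games, we found exact criteria for two forms of cognitive stability. An MSSE withstands a priced, shared observation exactly when it is a HNE. It withstands every vanishing misperception exactly when it is enforceable. Enforceability is automatic with one attacker and can fail with two.

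Theorem 1 quantifies over all misperceptions in Definition 3. It does not decide whether a non-enforceable MSSE survives one particular error law, such as Gaussian noise. Theorems 2 and 3 answer that question for bounded errors and, with two targets, for rare outliers.

## Appendix A: Proof of Theorem 1, Sufficiency

If the MSSE is a HNE, the followers ignore their signals. Suppose $w<V$. By the minimax theorem there is $y^\circ\in\mathbf{BR}(x^*)$ such that $u(x):=U_l(x,y^\circ)\le w$ on $\Omega$. Put
$$D_i(x)=\sum_k\big((y_i^*)^k-(y_i^\circ)^k\big)a_{ik}(x),\qquad D=\sum_iD_i=\ell-u.$$
Fix $0<\delta<V-w$. On a small ball of $\mathbb R^K$ around $x^*$, we have $D>0$, and
$$h(x)=\frac{V-\delta-\|x-x^*\|^2-u(x)}{D(x)}$$
takes values in $(0,1)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in this ball and equal to one near $x^*$. For $a\in\mathbb H$ define
$$h_a(x)=\chi(x)\big(h(x)+\langle a,x-x^*\rangle/D(x)\big).$$
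For small $a$, this function takes values in $[0,1]$. Let follower $i$ play $h_a(s_i)y_i^*+(1-h_a(s_i))y_i^\circ$. At every signal this is a best response to $x^*$.

The leader's payoff is $W_{\tau,a}=u+\sum_iD_i\,\Pi_i^\tau h_a$. By (V1) and (V2), it converges uniformly on $\Omega$, and in $C^2$ near $x^*$, to
$$W_a=\chi\cdot\big(V-\delta-\|x-x^*\|^2+\langle a,x-x^*\rangle\big)+(1-\chi)u .$$
The affine maps $a\mapsto\nabla W_{\tau,a}(x^*)\in\mathbb H$ therefore converge to the identity. For large $\tau$ they have zeros $a_\tau\to0$.

The function $W_0$ has the unique maximizer $x^*$ and has Hessian $-2I$ near it. For large $\tau$, $W_{\tau,a_\tau}$ is therefore strictly concave on a fixed convex neighborhood of $x^*$, has zero gradient at $x^*$, and is smaller outside that neighborhood than at $x^*$. So committing to $x^*$ is an exact equilibrium. The weight on $y_i^*$ converges in probability to $1-\delta/D(x^*)$. Letting $\delta\to0$ slowly proves survival. $\square$

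## Appendix B: Proof of Theorem 1, Necessity

Suppose the MSSE is not a HNE and $w\ge V$. Step 1 constructs the misperception, and Step 2 reduces the problem to a line. Step 3 shows that the leader must use a distant deviation. Steps 4 and 5 show that it then cannot be optimizing near $x^*$.

**Step 1: Construction.** Let $x_A$ attain the maximum in (3). By (1), $x_A\ne x^*$. Put
$$\mathcal T_+=\{e\in\mathcal T:b_e(x_A)\ge0\},\qquad \mathcal T_-=\mathcal T\setminus\mathcal T_+.$$
Since $\ell(x_A)\ge V$, (2) gives $e_0\in\mathcal T_+$ with $\lambda:=\lambda_{e_0}>0$.

By Assumption 2(b), there is $d\in\mathbb H$ along which $b_{e_0}$ has slope one, while all other $b_e$ and all $x^k$ with $k\in Z$ are constant. The slope of $\ell$ along $d$ is $\lambda$. The same assumption gives a point $x_B$ in the relative interior of $\Omega$ with $b_e(x_B)>0$ for all $e\in\mathcal T$.

Choose an open neighborhood $O$ of $x^*$ in $\Omega$ and $c>0$ such that, on $O$, we have $\Gamma_i(x)\subseteq\Gamma_i(x^*)$ for all $i$ and $a_{ik_i}-a_{ik}\ge c$ for all $(i,k)\in\mathcal T$. For $\rho>0$ define
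$$Q=\{z\in\Omega:b_{e_0}(z)=0,\ \|z-x^*\|<\rho\},\qquad N=\{z+td:z\in Q,\ |t|<\rho\},$$
$$Q_0=\{z\in Q:b_e(z)\le0\text{ for all }e\in\mathcal T_-\}.$$
Take $\rho$ so small that the following hold.

- $N$ is a convex open neighborhood of $x^*$ in $\Omega$, with $\overline N\subset O$ and $x_A\notin\overline N$.
- For $z\in Q$, the point $x_B+z-x^*$ lies in $\Omega$, and every $b_e$ is positive there.

Step 2 imposes one more smallness condition on $\rho$, after which $\rho$ is fixed.

Let $\sigma\to0$, $\eta=\sigma^3$ and $\alpha=1-\sigma-\eta$. Define
$$f(z)=(1-\eta)x_A+\eta(x_B+z-x^*).$$
For small $\sigma$, the map $f$ is injective from $Q$ into $\Omega\setminus N$. Moreover $b_e(f(z))>0$ for $e\in\mathcal T_+$, and $b_e(f(z))<0$ for $e\in\mathcal T_-$.

Write $[z,r]=z+rd+\sigma\mathbf 1$ for $r\in\mathbb R$. This vector lies outside $\Omega$ and determines $z$ and $r$. With $\xi$ standard normal, give every follower the following signal law.

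| Coverage $x$ | Signal | Probability |
|---|---|---|
| $z+td\in N$ | $[z,\ t+\sigma\xi]$ | $\alpha$ |
| | $[z,\ -\rho+\sigma\xi]$ | $\sigma$ |
| | $f(z)$ | $\eta$ |
| $f(z)$ with $z\in Q_0$ | $f(z)$ | $1-\eta$ |
| | $[z,\ -\rho+\sigma\xi]$ | $\eta$ |
| any other $x$ | $x$ | $1$ |

Property (V1) is immediate. Property (V2) holds on $N$, because the first signal is $x$ plus a vanishing additive error, while the other two are affine in $x$ with bounded linear parts and have vanishing probability.

We prove the following claim, which rules out survival.

*For small $\sigma$, no equilibrium has both $\mu(N)>1/2$ and $v\ge V-\rho$.*

**Step 2: Reduction to a line.** Suppose such an equilibrium exists. The signals $[z,\cdot]$ and $f(z)$ reveal $z$, and come only from the points $z+td$ and $f(z)$. Disintegrate the restriction of $\mu$ to $N\cup f(Q)$ with respect to $z$. For almost every $z$, the conditional law is concentrated on maximizers of $W$, and the followers respond optimally under it.

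Since $\mu(N)>\mu(f(Q))$, we can fix such a $z$ whose conditional law is proportional to
$$\nu+\omega\,\delta_{f(z)},\qquad 0\le\omega\le1,$$
where $\nu$ is a probability measure for $t\in(-\rho,\rho)$. Call the points of its support in this open interval *active*.

At a signal $[z,r]$, the posterior probability of $f(z)$ is at most $\eta\omega/\sigma\le\sigma^2$. The posterior mean therefore lies in $O$, and the response lies in $\mathbf{BR}(x^*)$ for almost every $r$. Let $\phi$ be the $N(0,\sigma^2)$ density. The posterior expectation of $b_e$ has the sign of
$$F_e(r)=\alpha\int b_e(z+td)\,\phi(r-t)\,\nu(dt)+C_e\,\phi(r+\rho),$$
where
$$C_e=\sigma\int b_e(z+td)\,\nu(dt)+\eta\,\omega\,\mathbf 1_{Q_0}(z)\,b_e(f(z)).$$
Let $m(r)=\sum_i\big(1-y_i^{k_i}([z,r])\big)\in[0,n]$. For almost every $r$,
$$m(r)=0\ \text{ if all }F_e(r)<0,\qquad m(r)\ge1\ \text{ if some }F_e(r)>0.\tag{5}$$

The leader's loss $L(t,r)=\ell(z+td)-U_l(z+td,y([z,r]))$ is affine in $t$. For a constant $C$ independent of $\rho$ and $\sigma$,
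$$c\,m(r)\le L(t,r)\le C\,m(r),\qquad |\partial_tL(t,r)|\le C\,m(r).\tag{6}$$
Put
$$\Lambda(t)=\int L(t,r)\phi(r-t)\,dr,\qquad P(t)=\int m(r)\phi(r-t)\,dr.$$
Then $W(z+td)$ equals $\alpha(\ell(z+td)-\Lambda(t))$ plus an affine function of $t$ with coefficients $O(\sigma)$.

Every active $t$ is an interior maximizer of this smooth function, with value $v\ge V-\rho$. Hence $\Lambda(t)=O(\rho+\sigma)$ and $\Lambda'(t)=\lambda+O(\sigma)$. Choosing $\rho$ small and then $\sigma$ small, we obtain
$$P(t)<0.02,\qquad \Lambda'(t)\ge\lambda/2\qquad\text{for every active }t.\tag{7}$$

**Step 3: We have $z\in Q_0$ and $\omega>0$.** If $z\notin Q_0$, some $e\in\mathcal T_-$ has $b_e(z)>0$. Then $F_e>0$ everywhere, so $P\ge1$, contrary to (7).

Suppose $\omega=0$. The same argument shows that $b_e(z)\le0$ for all $e\ne e_0$, and that some active $t$ satisfies $t\le0$. At $x=z+td$ we then have $y^*\in\mathbf{BR}(x)$, so $\ell(x)\le V$.

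The signal $f(z)$ has positive conditional probability, and its posterior mean lies in $N$. Its response therefore also lies in $\mathbf{BR}(x^*)$. No response in $\mathbf{BR}(x^*)$ pays more than $\ell(x)$ at $x$, so
$$v=W(x)\le V-\alpha cP(t).$$
By (6) and the Cauchy–Schwarz inequality,
$$\lambda/2\le\Lambda'(t)\le CP(t)+C\sqrt{nP(t)}/\sigma .$$
Hence $v\le V-c'\sigma^2$ for a constant $c'>0$.

On the other hand, a deviation to $f(z)$ meets a response in $\mathbf{BR}(x^*)$ with probability $1-\eta$. It pays at least $w-O(\eta)\ge V-O(\sigma^3)$. This is a contradiction.

**Step 4: There is only one active point.** Write
$$\tilde F_e(r)=\frac{F_e(r)}{\phi(r+\rho)}=C_e+\int b_e(z+td)\,\exp\!\big((t+\rho)r/\sigma^2\big)\,\tilde\nu(dt),$$
where $\tilde\nu(dt)=\alpha\exp((\rho^2-t^2)/(2\sigma^2))\,\nu(dt)$.

This analytic function is not identically zero. If it were, letting $r\to-\infty$ would give $C_e=0$. Uniqueness of the Laplace transform would then give $b_e=0$ $\nu$-almost everywhere. But in that case $C_e=\eta\omega b_e(f(z))\ne0$. So the zeros of $\tilde F_e$ are isolated.

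For $e\ne e_0$, the function $b_e$ is constant on the line, so $\tilde F_e$ is monotone. For $e_0$, we have $b_{e_0}(z+td)=t$, and
$$\exp(-\rho r/\sigma^2)\,\tilde F_{e_0}'(r)=\sigma^{-2}\int t(t+\rho)\exp(tr/\sigma^2)\,\tilde\nu(dt)$$
is nondecreasing in $r$. Thus $\tilde F_{e_0}'$ can change sign only from negative to positive. It follows that
$$J=\{r:F_e(r)<0\text{ for all }e\in\mathcal T\}$$
is an interval. By (5), $m=0$ almost everywhere on $J$, and $m\ge1$ almost everywhere outside $J$.

A standard normal variable exceeds $2$ with probability greater than $0.02$. By (7), $J$ therefore contains $(t-2\sigma,t+2\sigma)$ for every active $t$. Its complement has positive measure, since $\Lambda'(t)\ne0$.

Suppose $t_1<t_2$ are active. For $t\in[t_1,t_2]$ and $r\notin J$, the number $u=(r-t)/\sigma$ satisfies $|u|\ge2$. By (6), for small $\sigma$ and almost every such $r$,
$$\partial_t^2\big[L(t,r)\phi(r-t)\big]=\Big(L\,\frac{u^2-1}{\sigma^2}+2\,\partial_tL\,\frac u\sigma\Big)\phi(r-t)>0.$$
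So $W$ is strictly concave between two of its maximizers, which is impossible.

**Step 5: A single active point is impossible.** Let $\nu=\delta_t$ and $x=z+td$. If $b_e(x)>0$ for some $e$, then $e\in\mathcal T_+$, because $z\in Q_0$. Every term of $F_e$ is then positive, so $J$ is empty, a contradiction.

Hence all $b_e(x)\le0$, and every $\tilde F_e$ is nonincreasing. The complement of $J$ is then contained in $(-\infty,t-2\sigma]$. By (6),
$$\Lambda'(t)\le\int\big(C-2c/\sigma\big)\,m(r)\,\phi(r-t)\,dr\le0,$$
contrary to (7). This proves the claim.

Finally, suppose $x^*$ is the only maximizer of $S$. Then $v_1=\max\{V-\rho,\ \max_{\Omega\setminus N}S\}<V$. If equilibrium values converged to a limit above $v_1$, Lemma 2 would give $\mu(N)\to1$ along a subsequence, contrary to the claim. Any $\gamma\in(0,V-v_1)$ therefore works. $\square$

## Appendix C: Proof of Theorem 2

We may assume the MSSE is not a HNE, so $\mathcal T\ne\emptyset$. Let $y^\circ\in\mathbf{BR}(x^*)$ be a pure profile in which every follower with a tie leaves $k_i$. By (1), choose $r,c>0$ such that, within distance $3r$ of $x^*$, we have $\mathbf{BR}(x)\subseteq\mathbf{BR}(x^*)$, and every pure profile in $\mathbf{BR}(x^*)\setminus\{y^*\}$ pays at most $V-c$.

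At signals within $2r$ of $x^*$, use the strategies of Appendix A with this $y^\circ$, with $\delta<c$, and with $\chi$ supported within $r$ of $x^*$. At other signals, let follower $i$ choose a target maximizing $g_{ik}(s_i)$. For large $\tau$, those other signals never arise from $x^*$. The argument of Appendix A shows that $x^*$ is optimal within distance $3r/2$, with value tending to $V-\delta$.

Now take $x_\tau\to x$ outside that smaller ball, and a pure profile $\kappa$ that can occur at each $x_\tau$. For every $i$, either $\kappa_i\in\Gamma_i(x)$, or follower $i$ plays $y_i^\circ$ and $\|x-x^*\|\le2r$. If $\kappa\notin\mathbf{BR}(x)$, the second case holds for some follower with a tie, so $\kappa\in\mathbf{BR}(x^*)\setminus\{y^*\}$. In all cases
$$U_l(x,\kappa)\le\max\Big\{V-c,\ \max_{\|x'-x^*\|\ge3r/2}S(x')\Big\}<V.$$
This bound does not depend on $\delta$. For small $\delta$ and large $\tau$, the point $x^*$ is therefore globally optimal. Let $\delta\to0$ slowly. $\square$

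## Appendix D: Proof of Theorem 3 and Example 1

Sufficiency follows from Theorem 1. Suppose the MSSE is not enforceable.

By Assumption 1, follower $i$ has a threshold $p_i$. It attacks $t_1$ when its posterior mean is below $p_i$, and $t_2$ when it is above. By Assumption 2(b), there is exactly one tie and $p^*\in(0,1)$. After relabeling, follower 1 has $p_1=p^*$ and attacks $t_1$ in $y^*$.

Let $L=a_{11}-a_{12}$ and $\ell_1=\ell-L$. The function $L$ is increasing, and $L(p^*)>0$ by (1). By (2), $\ell$ is strictly increasing, so $p^*$ is the only maximizer of $S$. Since $w=\max_p\min\{\ell,\ell_1\}\ge V$, the function $\ell_1$ is also strictly increasing, and $\ell_1(1)\ge V$.

**Lemma 3.** Let $0<a<p^*<a'<1$ with $L(a)>0$. There is no sequence of equilibria under (4), with positive $\sigma,\eta\to0$, such that

1. $v\to v_\infty>\ell_1(a')$;
2. $\mu([0,a))=0$ and $\mu([a,a'))>0$;
3. every follower $i\ge2$ plays $y_i^*$ at almost every signal in $[a-2\sigma,a'+2\sigma]$.

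*Proof.* Suppose there is one. Constants below do not depend on the position in the sequence. Call the support points of $\mu$ in $[a,a']$ *active*.

**Step 1: The leader's conditions.** Rescale by $p=p^*+\sigma t$ and $s=p^*+\sigma u$. Let $q(u)$ be follower 1's weight on $t_2$, and put $P(t)=\int q(u)\varphi(u-t)\,du$. The outliers contribute an affine function of $p$ with coefficients $O(\eta)$ to $W$. Hence, on a neighborhood of $[a,a']$,
$$W(p)-v=(1-\eta)L(p)\big(\psi(p)-P(t)\big),$$
where $\psi$ converges in $C^2([a,a'])$ to $\psi_\infty=(\ell-v_\infty)/L$. By hypothesis 1, $\psi_\infty<1$ on $[a,a']$. Also
$$\psi_\infty'=\big((1-\psi_\infty)\ell'+\psi_\infty\ell_1'\big)/L .$$
Active points are interior maximizers of $W$, so $\psi=P\in[0,1]$ and $P'=\sigma\psi'$ there. For some $c_0>0$, we therefore eventually have $\psi\le1-c_0$ on $[a,a']$, and
$$P(t)\le1-c_0,\qquad P'(t)\ge c_0\sigma\qquad\text{at every active }t.\tag{8}$$

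**Step 2: The follower's conditions.** The posterior mean of $p-p^*$ has the sign of $G(u)+B$, where
$$G(u)=\int t\,\varphi(u-t)\,d\mu,\qquad B=\frac{\eta\sigma}{3(1-\eta)}\int t\,d\mu .$$
Thus $q=1$ almost everywhere on $\{G+B>0\}$, and $q=0$ almost everywhere on $\{G+B<0\}$. Since $G'=0$ almost everywhere on a level set of $G$,
$$\int_{u_1}^{u_2}qG'=(G(u_2)+B)^+-(G(u_1)+B)^+.\tag{9}$$

We next show that $\mu(t<0)>0$. If $\mu$ is the point mass at $p^*$, then $W(1)\ge\ell_1(1)\ge V$. Optimality of $p^*$ forces $q=0$ almost everywhere, and then $W(1)=\ell(1)>V=W(p^*)$, a contradiction. Any other $\mu$ supported on $t\ge0$ has $B>0$ and $G\ge0$, so $P=1$, contrary to (8).

Split $G=G_-+G_0+G_+$ according to $t<-2$, $|t|\le2$ and $t>2$. Then:

- $G_-\le0$, and it vanishes on $[-1,\infty)$;
- $G_+\ge0$, and it vanishes on $(-\infty,1]$;
- $G_0$ vanishes outside $(-3,3)$ and is nonpositive on $(-\infty,-1]$.

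Put $A=\int|G_0|$ and $\beta=\int G_0=\int_{|t|\le2}t\,d\mu$. We have
$$\int_{|t|\le2}t^2\,d\mu=\int uG_0(u)\,du-\beta\,\mathbb E\xi\le4A.\tag{10}$$
Multiply $P=\psi$ and $P'=\sigma\psi'$ by $t$, and integrate over $|t|\le2$. Taylor's formula and (10) give
$$\int qG_0=\psi(p^*)\beta+O(\sigma A),\tag{11}$$
$$-\int qG_0'=\sigma\psi'(p^*)\beta+O(\sigma^2A).\tag{12}$$
If $A>0$, there is an active point in $[-2,2]$, so $\psi'(p^*)\ge c_0/2$.

**Step 3: The case $B>0$.** An active $t\ge2$ would have $G\ge0$ on $(t-1,t+1)$, and hence $P(t)=1$. So there is none, and $G_+=0$ on $(-\infty,3]$. Apply (9) between $(a-p^*)/\sigma-1$ and $3$, where $G$ vanishes. This gives
$$-\int qG_0'=\int qG_-'=-\int_{t<-2}tP'(t)\,d\mu\ge0.$$
By (8), the inequality is strict if $\mu(t<-2)>0$. If $A=0$, this and (10) would give $\mu(t<0)=0$. Hence $A>0$, and (12) gives $\beta\ge-O(\sigma A)$.

Almost everywhere on $\{q<1\}$ we have $G_0\le0$. This is automatic for $u\le-1$, and on $[-1,3]$ it follows from $G_0=G\le-B$. Therefore (11) gives
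$$I:=\int(1-q)|G_0|=-(1-\psi(p^*))\beta+O(\sigma A).$$
Since $I\ge0$ and $1-\psi(p^*)\ge c_0$, both $|\beta|$ and $I$ are $O(\sigma A)$. In particular, the positive and negative parts of $G_0$ each have integral at least $A/3$.

Almost everywhere on $[-3,3]\cap\{q>0\}$ we have $G_0\ge G\ge-B$. Integrating the negative part of $G_0$ yields $A/3\le I+6B$. Thus $B\ge A/20$ eventually.

Since $G_0$ has a nonzero positive part, there is an active $t\in(0,2]$. On $(t-1,t+1)$ we have $G=G_0$, so $|G_0|\ge B$ almost everywhere that $q<1$. By (8),
$$I\ge\frac{B\,(1-P(t))}{\|\varphi\|_\infty}\ge\frac{c_0A}{20\|\varphi\|_\infty}.$$
This contradicts $I=O(\sigma A)$.

**Step 4: The case $B\le0$.** An active $t\le-2$ would have $G<0$ on $(t-1,t+1)$, and hence $P'(t)=0$. So $G_-=0$ and $A>0$. Since $\int t\,d\mu\ge\beta\ge-A$, we have $|B|\le\eta\sigma A$.

We bound the mass just to the right of $2$. Choose $r\in(0,1)$ such that shifting $\varphi$ by at most $r$ changes it by at most $c_0/2$ in $L^1$. For an active $t_0\in[2,4]$, let
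$$Y=\{u\in(t_0-1,t_0+1):q(u)<1\}.$$
By (8), $\int_Y\varphi(u-t)\,du\ge c_0/2$ whenever $|t-t_0|\le r$. Only positive $t$ contribute to $G$ on $Y$, and $G\le|B|$ almost everywhere there. Hence
$$\frac{c_0}2\int_{|t-t_0|\le r}t\,d\mu\le\int_YG\le2|B|.$$
Boundedly many such intervals cover the support of $\mu$ in $[2,4]$. So $G_+$ and $G_+'$ are $O(|B|)$ on $[-3,3]$.

Applying (9) on $[-3,3]$ now gives $\int qG_0'=O(|B|)=O(\eta\sigma A)$. By (12), $\beta=o(A)$. By (11), $\int qG_0=o(A)$. However, $G+B$ and $G_0$ differ by $O(|B|)$ on $[-3,3]$, so
$$\int qG_0\ge\int_{-3}^3(G+B)^+-O(|B|)\ge\int G_0^+-O(|B|)=\big(\tfrac12-o(1)\big)A .$$
This is a contradiction. $\square$

*Proof of Theorem 3.* Take $a=p^*-\delta$ and $a'=p^*+\delta$. Choose $\delta$ so small that $L(a)>0$, that $\ell_1(a')<V$, and that $[p^*-2\delta,p^*+2\delta]\subset(0,1)$ contains no $p_i$ with $i\ge2$. Put
$$v_0=\max\Big\{\ell_1(a'),\ \max_{p\notin(a,a')}S(p)\Big\}<V.$$
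Suppose $v\to v_\infty>v_0$ along a subsequence. By Lemma 2, we may assume $\mu((a,a'))\to1$ and that the mean $\bar p$ of $\mu$ lies in $(a,a')$. The posterior mean at a signal $s$ is a convex combination of $\bar p$ and points within $\sigma$ of $s$. So hypothesis 3 of Lemma 3 holds.

It remains to exclude $p_0:=\min\operatorname{supp}\mu<a$. At the signals $p_0+\sigma\xi$, posterior means would lie in $[p_0,a']$. The total resource sent to $t_1$ would then lie between $\sum_{p_i>a'}R_i$ and $\sum_{p_i\ge p_0}R_i$. The leader's payoff is affine in this total. At the two ends it equals $\ell_1(p_0)$ and is at most $S(p_0)$, respectively. Hence $v=W(p_0)\le v_0+O(\eta)$, which is false eventually.

All hypotheses of Lemma 3 hold, a contradiction. $\square$

*Proof of the bound in Example 1.* Here
$$\ell(p)=Mp,\qquad \ell_1(p)=p+(M-1)(1-p)/M^2.$$
Take $a=2/M^2$ and $a'=3/(4M)$. Then $a<p_1<a'<p_2$, $L(a)>0$ and $\ell_1(a')<2/M$.

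Suppose $v\to v_\infty>2/M$. Since $W(p)\le\max\{Mp,1/M\}$, eventually $\mu([0,a))=0$. By Lemma 2, every limit of $\mu$ is supported on $[0,p_1]$. So eventually $\mu([a,a'))>0$ and $\bar p<a'$. At signals up to $a'+2\sigma$, the posterior mean is then at most $a'+3\sigma<p_2$, and follower 2 attacks $t_1$. This contradicts Lemma 3. $\square$

## Appendix E: Proof of Theorem 4

If the MSSE is a HNE, take $q=0$ and let the leader play $x^*$. Conversely, suppose equilibria, with arbitrary positive prices, have $v\to V$. We show that the MSSE is a HNE.

By Assumption 2(a), the maximizers of $S$ form the polytope
$$\Phi=\{x:y^*\in\mathbf{BR}(x),\ \ell(x)=V\}.$$
There is $c>0$ with $S(x)\le V-c\operatorname{dist}(x,\Phi)$ on $\Omega$. For the response $y^*$ this is Hoffman's bound [19], which says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Every other pure response stays a fixed amount below $V$ wherever it is a best response.

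By Assumption 2(b), $y^*$ is the unique best response at some point of $\Omega$. By convexity, every $x'\in\Phi$ is a limit of such points. Hence
$$v\ge qV+(1-q)U_l(x',y)\qquad\text{for all }x'\in\Phi.$$
Let $x'$ be the projection of $x$ onto $\Phi$, and put $\Delta=\mathbb E_\mu\|x-x'\|$ and $\bar x=\mathbb E_\mu x$. Averaging the last inequality and comparing with $v=\mathbb E_\mu W(x)$ gives
$$q\,c\,\Delta\le(1-q)\,\mathbb E_\mu\big[U_l(x,y)-U_l(x',y)\big].\tag{13}$$

If $q>0$, then $\Delta>0$. Otherwise $y^*$ would be a best response almost surely, and the report would be worthless. The expectation in (13) is at most $C\Delta$ for a constant $C$. So in every equilibrium $q\le C/(C+c)<1$.

Now $v\le qV+(1-q)U_l(\bar x,y)$, and $U_l(\bar x,y)\le V$ because $y\in\mathbf{BR}(\bar x)$. Thus $U_l(\bar x,y)\to V$. Every limit point of $(\bar x,y)$ is therefore an MSSE, so $y\to y^*$.

Eventually $y_i^{k_i}>0$ for every $i$. Then $y^*\in\mathbf{BR}(\bar x)$, and
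$$\mathbb E_\mu[\ell(x)-\ell(x')]=\ell(\bar x)-V\le0.$$
The expectation in (13) is consequently $O(\|y-y^*\|\Delta)$ from above. This forces $q\to0$. For each fixed $x$, the inequality $W(x)\le v$ now gives $\ell(x)\le V$ in the limit. So $(x^*,y^*)$ is a HNE. $\square$
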